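# The risk of Stein's covariance estimator in the Gaussian spiked model

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's covariance estimator combines a formula for shrinking the sample eigenvalues with an isotonizing algorithm. In simulations it performs best when most of the population eigenvalues coincide, and this paper determines the order of its risk in that situation. We consider $n$ centered Gaussian observations in a large dimension $p$, with $n\geqslant(1+\varepsilon)p$. The covariance matrix is a multiple of the identity plus a positive semidefinite matrix of rank at most $r$, and constants depend only on $r$ and $\varepsilon$. Under the entropy loss, we prove that the risk of Stein's isotonized estimator exceeds that of the oracle using the sample eigenvectors by an amount of exact order $p^{1/3}/n$. This holds for spikes of every size, including those at the phase transition. For $r\geqslant1$, no estimator attains a smaller order uniformly over the model. In particular, for fixed distinct spikes and $p/n\to\gamma\in(0,1)$, Stein's estimator attains the optimal limiting loss of Donoho, Gavish and Johnstone without being given the rank or the noise level. Under the assumptions above, the algorithm leaves on average only $O(\log^7p)$ distinct eigenvalues.

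*Keywords:* Covariance estimation, Stein's estimator, Isotonic regression, Spiked model, Unbiased estimator of risk, Minimax rate

## 1. Introduction

In genetics, signal processing and finance, a covariance matrix is often modelled as a few strong directions on top of isotropic noise. This is the spiked model [8]. When the dimension $p$ is comparable to the sample size $n$, the maximum likelihood estimator (MLE) performs badly in it. The eigenvalues that correspond to noise spread over a wide interval, and spikes below a critical size do not separate from that interval [1].

Stein [18, 19] proposed a remedy that assumes no structure. He derived an unbiased estimator of risk (UBEOR) for estimators that keep the sample eigenvectors, and minimized it after discarding its derivative terms. The resulting eigenvalues can be negative or out of order, so he pooled adjacent ones by an isotonizing algorithm. Lin and Perlman [11] found the estimator to be very effective when the population eigenvalues form clusters. Rajaratnam and Vincenzi [15] analyzed its UBEOR and attributed the large risk reductions to the algorithm (see also [14]). In their experiments with $p=6$ and $n=100$, the two largest reductions, 76% and 52%, occur at the identity and at a matrix with one spike. They ask in which regimes good performance can be guaranteed, and how it depends on the algorithm. Their analysis describes the UBEOR pointwise and does not yield risk bounds.

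Optimality results in high dimensions have been obtained for other estimators. Ledoit and Wolf [9, 10] replace Stein's formula by smooth ones and prove asymptotic optimality for the loss divided by $p$. That normalization is too coarse for the spiked model, where the optimal total loss stays bounded for fixed spikes. Donoho, Gavish and Johnstone [6] identify the optimal total loss for fixed spikes, and attain it with a shrinker designed for the model; Donoho and Feldman [5] treat $p/n\to0$. Rates of convergence for shrinkers are given in [4, 12] under regularity conditions on the spectrum. To our knowledge, the optimal rate uniformly over the spikes has not been determined, nor has the order of the risk of Stein's estimator at the identity.

This paper settles both questions for Gaussian data, bounded rank, large $p$ and $n\geqslant(1+\varepsilon)p$. Let $\mathcal E$ denote the excess of the risk over that of the oracle, which chooses the best eigenvalues with knowledge of the covariance matrix. We prove that Stein's isotonized estimator satisfies
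$$c\,\frac{p^{1/3}}n\leqslant\mathcal E\leqslant C\,\frac{p^{1/3}}n$$
at every spiked covariance matrix (Theorem 1). This order is minimax as soon as one spike is allowed (Theorem 2). For comparison, the risk of the MLE is of order $p^2/n$. The gain comes from almost total pooling: the expected number of distinct estimated eigenvalues is $O(\log^7p)$ (Theorem 3).

The main new tool is a deterministic description of where the algorithm can stop pooling. We combine it with two existing ideas. One is to bound the risk of an isotonic fit by its divergence, as in Meyer and Woodroofe [13]. The other is the method by which Bourgade, Mody and Pain [2] prove local laws without logarithmic losses.

The paper is organized as follows. Section 2 fixes the notation. Section 3 establishes properties of the algorithm that hold for every covariance matrix. Section 4 describes the isotonized eigenvalues in the spiked model. Section 5 contains the three theorems, and Section 6 concludes. The proofs are given in the Supplemental Material.

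## 2. Preliminaries

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors with $n>p$. Write $S=\sum_i\boldsymbol X_i\boldsymbol X_i^t=H\operatorname{diag}(\boldsymbol l)H^t$, where $l_1>\dots>l_p>0$ and the columns $H_j$ of $H$ carry independent random signs. The loss is
$$L_1(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\log\det(\widehat\Sigma\Sigma^{-1})-p,$$
and $R_1$ is its expectation. Put $a_j=H_j^t\Sigma^{-1}H_j$. Among matrices $H\operatorname{diag}(\varphi_j)H^t$, the loss is minimized by the *oracle* $\Sigma^{\rm or}=H\operatorname{diag}(1/a_j)H^t$. Indeed,
$$L_1(H\operatorname{diag}(\varphi_j)H^t,\Sigma)-L_1(\Sigma^{\rm or},\Sigma)=\sum_j\Psi(a_j\varphi_j),\qquad\Psi(s)=s-\log s-1.\tag{1}$$
The *excess risk* of an estimator is $\mathcal E(\widehat\Sigma,\Sigma)=R_1(\widehat\Sigma,\Sigma)-\mathbb E L_1(\Sigma^{\rm or},\Sigma)$.

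Stein's raw estimator has eigenvalues $l_j/\alpha_j$, where
$$\alpha_j=n-p+1+2l_j\sum_{i\ne j}\frac1{l_j-l_i}=n+\sum_{i\neq j}\frac{l_j+l_i}{l_j-l_i}.\tag{2}$$
For a group $B$ of consecutive indices, let $\alpha_B=\sum_{j\in B}\alpha_j$ and $l_B=\sum_{j\in B}l_j$. The isotonizing algorithm [11] starts from singletons. It first merges groups with $\alpha_B\leqslant0$ into their predecessors, and then merges adjacent groups whose ratios $l_B/\alpha_B$ are out of order. Each index receives the ratio of its final group. We denote the result by $\widehat\Sigma^{\rm St+iso}=H\operatorname{diag}(\widehat\varphi_j)H^t$.

Two standard facts will be used. Given $H$, the density of $\boldsymbol l$ is proportional to $\prod_jl_j^{(n-p-1)/2}e^{-a_jl_j/2}\prod_{i<j}(l_i-l_j)$. Integration by parts therefore gives Stein's identity,
$$\mathbb E[(\alpha_j-a_jl_j)f(\boldsymbol l)]=-2\,\mathbb E[l_j\,\partial_jf(\boldsymbol l)].\tag{3}$$
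It holds if $f$ is locally Lipschitz and both $f$ and $l_j\partial_jf$ are bounded by a polynomial in the $l_i$ and $|\log l_i|$. Second, let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $e_\pm=(\sqrt n\pm\sqrt p)^2$. By [3, Theorem II.13], for $t>0$,
$$\mathbb P\big(\lambda_{\max}(W)^{1/2}>e_+^{1/2}+t\big)\leqslant e^{-t^2/2},\qquad\mathbb P\big(\lambda_{\min}(W)^{1/2}<e_-^{1/2}-t\big)\leqslant e^{-t^2/2}.\tag{4}$$

Fix $\varepsilon>0$ and an integer $r\geqslant0$. The spiked model is
$$\mathscr S_r=\{\sigma^2I+A:\ \sigma^2>0,\ A\text{ positive semidefinite},\ \operatorname{rank}A\leqslant r\}.$$
By scale invariance we take $\sigma^2=1$. Unless stated otherwise, we assume
$$n\geqslant(1+\varepsilon)p,\qquad p\geqslant p_0(r,\varepsilon),\tag{5}$$
with $p_0$ sufficiently large. The positive constants $c,C$ depend only on $r$ and $\varepsilon$. Under (5), $cn\leqslant e_-<e_+\leqslant4n$.

## 3. The isotonizing algorithm: basic properties

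### 3.1. The algorithm as an isotonic regression

Let $\beta_1\leqslant\dots\leqslant\beta_p$ be the isotonic regression of the $\alpha_j/l_j$ with weights $l_j$. Its level sets are called *blocks*. An index $k$ with $\beta_k<\beta_{k+1}$ is called a *break*. The regression is characterized [16, Chapter 1] by
$$Y_k:=\sum_{j\leqslant k}(\alpha_j-\beta_jl_j)\geqslant0,\quad\text{with equality if $k$ is a break or }k\in\{0,p\}.\tag{6}$$
Its value on a block $B$ is $\beta_B=\alpha_B/l_B$. We set $\beta_0=\beta_1$, $\beta_{p+1}=\beta_p$, $l_0=\infty$ and $l_{p+1}=0$.

**Lemma 1.** *(a) For all $j$, $\beta_j>0$ and $\widehat\varphi_j=1/\beta_j$.*

*(b) Let $k$ be a break or $k\in\{0,p\}$, and let $b\in[\beta_k,\beta_{k+1}]$. Suppose that $v_j$ is nonpositive and nonincreasing for $j\leqslant k$, and nonnegative and nonincreasing for $j>k$. Then $\sum_j(\alpha_j-bl_j)v_j\geqslant0$.*

### 3.2. The location of the breaks

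Part (b) is useful because the sum can be computed exactly when $v_j=1/(z-l_j)$. Define
$$G(z)=\sum_j\frac1{z-l_j},\qquad U_b(z)=2zG(z)+n-p-bz,\qquad D(z)=(z-e_+)(z-e_-),$$
$$Q_b(z)=\sum_j\frac{\alpha_j-bl_j}{z-l_j},\qquad T(z)=\sum_j\frac{l_j}{|z-l_j|^2},\qquad V(x)=4x\,T(x)\quad(x>0).$$
We write $U$ for $U_b$ with $b=1$. As shown in Sect. A,
$$Q_b(z)=\frac{U_b(z)^2-D(bz)}{4z}-\sum_j\frac{l_j}{(z-l_j)^2},\qquad\operatorname{Im}U(z)=-\big(1+2T(z)\big)\operatorname{Im}z.\tag{7}$$

**Proposition 1.** *For all $n>p$ and all $l_1>\dots>l_p>0$, we have $e_-<\beta_jl_j<e_+$ for every $j$. Equivalently, in the positive definite order,*
$$\frac S{(\sqrt n+\sqrt p)^2}<\widehat\Sigma^{\rm St+iso}<\frac S{(\sqrt n-\sqrt p)^2}.$$
*Moreover, if $k$ is a break, some $x\in(l_{k+1},l_k)$ satisfies $V(x)\leqslant4np$.*

Thus the Marchenko–Pastur edges constrain Stein's estimator for every data set. The last assertion says that a break cannot occur at a small gap. The next lemma sharpens it by comparing the gap with the local density of eigenvalues.

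**Lemma 2.** *Let $k$ be a break and $0<\delta\leqslant n^{-1/2}$. Put $J_\delta(x)=\delta x\,T(x+i\delta x)$. Then some $x\in(l_{k+1},l_k)$ satisfies $V(x)\leqslant64\,(J_\delta(x)+1/\delta)^2$.*

### 3.3. The derivative terms of the UBEOR

A logarithmic version of the terms that Stein discards controls the excess risk. For a block $B$, differentiating $l_B/\alpha_B$ gives
$$\omega_B:=2\sum_{j\in B}\frac{\partial\log\widehat\varphi_j}{\partial\log l_j}=2+\frac1{\alpha_B}\sum_{j\in B,\ i\notin B}\frac{4l_il_j}{(l_i-l_j)^2}.\tag{8}$$
The summand decreases with $|\log(l_i/l_j)|$, and $\alpha_B\geqslant e_-|B|$. Hence, for any points $x,x'$ in the two gaps adjacent to $B$,
$$\omega_B\leqslant2+\frac{V(x)+V(x')}{e_-},\tag{9}$$
where a term is omitted if $B$ contains $1$ or $p$. In particular, $\omega_B\leqslant Cp$ by Proposition 1. Put
$$\Omega=\mathbb E\sum_B\omega_B,\qquad\Xi=\mathbb E\sum_jl_j^2(\beta_j-a_j)^2.$$

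**Proposition 2.** *Let $\Sigma$ be arbitrary. For every continuous piecewise linear function $g$ with finitely many pieces,*
$$\mathbb E\sum_jl_j(\beta_j-a_j)\,g(\log\beta_j)=\mathbb E\sum_Bg'(\log\beta_B)\,\omega_B.\tag{10}$$
*Furthermore, $\Xi\leqslant10n\Omega+C$ and $\mathcal E(\widehat\Sigma^{\rm St+iso},\Sigma)\leqslant C(\Xi+1)/n^2$.*

## 4. A study of the isotonized eigenvalues in the spiked model

Throughout this section $\Sigma\in\mathscr S_r$.

### 4.1. The sample spectrum

The *depth* of a real number is $d(x)=\min(x-e_-,\,e_+-x)$. It is negative outside $[e_-,e_+]$. For $1\leqslant K\leqslant24p$, set
$$h=n^{1/2}p^{-1/6},\qquad w_K=hK^{2/3},\qquad\eta_K=hK^{-1/3}.$$
Roughly, the $K$th eigenvalue from either end has depth $w_K$, and the spacing there is $\eta_K$. Note that $w_K\sqrt{np}=(n/\eta_K)^2$ and $w_{24p}>8\sqrt{np}=2(e_+-e_-)$.

Let $U_0(z)=-\sqrt{z-e_+}\sqrt{z-e_-}$, with principal branches, so that $U_0^2=D$. Write $\|\cdot\|_q$ for the $L^q$ norm.

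**Lemma 3.** *If $0<\operatorname{Im}z\leqslant11\sqrt{np}$ and $d(\operatorname{Re}z)\geqslant-\operatorname{Im}z$, then for all integers $q\geqslant1$,*
$$\|U(z)-U_0(z)\|_{2q}\leqslant C\sqrt q\;n/\operatorname{Im}z.$$

Choose a subspace of dimension $N=p-r$ on which $\Sigma$ acts as the identity. The compression of $S$ to it is a white Wishart matrix. Its eigenvalues $\mu_1>\dots>\mu_N$ satisfy $l_j\geqslant\mu_j\geqslant l_{j+r}$. Define
$$\mathscr R_K=\{z:\ -\tfrac14\operatorname{Im}z\leqslant d(\operatorname{Re}z)\leqslant w_K,\ \ \eta_K\leqslant\operatorname{Im}z\leqslant w_K\},\qquad\Lambda_K=\sup_{z\in\mathscr R_K}\frac{\operatorname{Im}z}n|U(z)-U_0(z)|.$$
Let $K_1\geqslant e^6$ be a large constant, fixed in Sect. B. Let $K_*$ be the least integer $K_0\geqslant K_1$ such that

1. $d(\mu_i)\geqslant-w_{K_0}$ for all $i$;
2. $\Lambda_K\leqslant\log K$ for all $K\in[K_0,24p]$.

Put $K_*=\infty$ if there is no such integer, and let $\mathcal G=\{K_*\leqslant\sqrt p\}$.

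**Lemma 4.** *For every $m$ there is $C_m$ such that the following hold for $1\leqslant K\leqslant\sqrt p$.*

*(a) The probability that an eigenvalue of $W$ has depth less than $-w_K$ is at most $C_mK^{-m}$.*

*(b) $\mathbb P(K_*>K)\leqslant C_mK^{-m}$.*

In particular, $K_*\mathbf 1_{\mathcal G}$ has bounded moments, and $\mathbb P(\mathcal G^c)$ decays faster than any power of $p$. The remaining statements of this section are deterministic on $\mathcal G$.

**Lemma 5.** *There are constants $c_1,C_2$ such that the following hold on $\mathcal G$ for $K_*\leqslant K\leqslant24p$, with $s_K=c_1\eta_K/\log K$.*

*(a) At most $CK$ of the $l_j$ have depth at most $w_K$.*

*(b) If $k$ is a break and one of $l_k,l_{k+1}$ has depth in $[0,w_K]$, then $l_k-l_{k+1}\geqslant2s_K$.*

*(c) Let $x_1<x_2\leqslant x_1+w_K$ be at distance at least $s_K$ from every $l_j$. Suppose that $-\eta_K/4\leqslant d\leqslant w_K$ on $[x_1,x_2]$. Then*
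$$\Big|\sum_{x_1<l_j<x_2}(\alpha_j-l_j)\Big|\leqslant\frac{Cn\log^4K}{\eta_K},\qquad\Big|\sum_{x_1<l_j<x_2}l_j-\frac1{2\pi}\int_{x_1}^{x_2}\sqrt{(-D)_+}\,\Big|\leqslant Cn\log^2K.$$

*(d) Let $K\leqslant6p$. Then $C_2\eta_K\log^2K\leqslant w_K/4$, and every open interval of length $C_2\eta_K\log^2K$ on which $w_K/2\leqslant d\leqslant w_{4K}$ contains some $l_j$.*

### 4.2. The effect of the algorithm

**Proposition 3.** *There is a constant $C_3$ such that the following hold on $\mathcal G$.*

*(a) If $K\geqslant K_*$ and $d(l_j)\geqslant w_K$, then $|\log\beta_j|\leqslant\tau_K:=C_3\log^4K/w_K$.*

*(b) If every eigenvalue of a block $B$ has depth less than $w_{K_*}$, then $\omega_B\leqslant CK_*^3\,p^{1/3}$.*

By (a), the algorithm recovers the noise level with an error that is, up to logarithms, inversely proportional to the depth. The squares of these errors sum to $O(h^{-2})=O(p^{1/3}/n)$. Part (b) covers the remaining eigenvalues, whether they are outliers, critical, or simply close to an edge.

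## 5. A study of the risk of Stein's isotonized estimator

### 5.1. The exact order of the excess risk

**Theorem 1.** *Assume (5). For every $\Sigma\in\mathscr S_r$,*
$$c\,\frac{p^{1/3}}n\leqslant\mathcal E(\widehat\Sigma^{\rm St+iso},\Sigma)\leqslant C\,\frac{p^{1/3}}n.$$

No bound or separation condition is imposed on the spikes. At $\Sigma=\sigma^2I$ the oracle has zero loss, so the risk of Stein's estimator is itself of order $p^{1/3}/n$. Its ratio to the risk of the MLE is then of order $p^{-5/3}$. This is a counterpart, at the level of the risk, of the full-multiplicity UBEOR calculation in [15].

The quantity (1) is nonnegative, so Theorem 1 shows that it tends to zero in probability. For fixed spikes, the limit in probability of the oracle loss is given by [6, Theorem 2]. It equals the limiting loss of the optimal shrinker of that paper. In the present normalization this gives the following result.

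**Corollary 1.** *Let $p/n\to\gamma\in(0,1)$, and let $\Sigma/\sigma^2$ have eigenvalues $\lambda_1>\dots>\lambda_r>1,1,\dots,1$, with the $\lambda_i$ fixed. Then, in probability,*
$$L_1(\widehat\Sigma^{\rm St+iso},\Sigma)\to\sum_{i=1}^r\Big[\log\big(\rho_i+\lambda_i(1-\rho_i)\big)-\Big(1-\frac1{\lambda_i}\Big)(1-\rho_i)\Big],\qquad\rho_i=\frac{\big(1-\gamma/(\lambda_i-1)^2\big)_+}{1+\gamma/(\lambda_i-1)}.$$
*No estimator with the sample eigenvectors has a smaller limiting loss.*

### 5.2. Optimality of the rate

**Theorem 2.** *Assume (5). There is $\lambda=\lambda(n,p)>1$ such that every estimator $\widehat\Sigma$ satisfies*
$$\sup_{|v|=1}\mathcal E\big(\widehat\Sigma,\ I+(\lambda-1)vv^t\big)\geqslant c\,\frac{p^{1/3}}n.$$
*Consequently, for $r\geqslant1$, the minimax excess risk over $\mathscr S_r$ is of order $p^{1/3}/n$, and Stein's isotonized estimator attains this order.*

The estimator in Theorem 2 need not be orthogonally invariant, and it may depend on $\lambda$. The value of $\lambda$ lies in the critical window of the phase transition.

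### 5.3. The amount of pooling

**Theorem 3.** *Assume (5). For every $\Sigma\in\mathscr S_r$, the expected number of distinct eigenvalues of $\widehat\Sigma^{\rm St+iso}$ is at most $C\log^7p$.*

In this model, therefore, only a vanishing fraction of the raw estimates $l_j/\alpha_j$ are left unpooled.

## 6. Summary and concluding remarks

In the Gaussian spiked model of bounded rank, with $p$ large and $p/n$ bounded away from one, the two questions of [15] have precise answers. Stein's estimator is within $O(p^{1/3}/n)$ of the oracle for all spikes, and this rate cannot be improved uniformly once a spike is allowed. The isotonizing algorithm achieves it by reducing the spectrum to polylogarithmically many values. The raw estimates are very noisy, but their sums over long windows nearly match the sums of the noise eigenvalues, and the algorithm places its breaks only at gaps where this cancellation is stable.

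The limiting constant in Theorem 1 has not been identified, and the exponent in Theorem 3 is not claimed to be sharp. Growing rank, the regime $p/n\to1$ and non-Gaussian data are not covered.

# Supplemental Material

## A. Proofs of the results of Section 3

**Proof of Lemma 1.** (a) By (2), $\sum_{j\leqslant k}\alpha_j\geqslant kn$. Hence $\beta_1>0$.

Suppose that $k$ is a break. By (6), every group starting at $k+1$ has $\alpha_B/l_B\geqslant\beta_{k+1}>0$, and every group ending at $k$ has $\alpha_B/l_B\leqslant\beta_k$. So neither step of the algorithm merges across $k$. When the algorithm stops, each block is a union of groups with nondecreasing ratios $\alpha_B/l_B$. By (6), the first of these ratios is at least the value of the block and the last is at most that value. All of them therefore equal it.

(b) Summation by parts gives
$$\sum_j(\alpha_j-\beta_jl_j)v_j=\sum_{i=1}^{p-1}Y_i(v_i-v_{i+1})\geqslant0,$$
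because $Y_k=0$. Also $(\beta_j-b)l_jv_j\geqslant0$ for each $j$. ∎

**Proof of (7).** Pairing the terms $(i,j)$ and $(j,i)$ in (2) gives
$$\sum_j\frac{\alpha_j}{z-l_j}=(n-p+1)G+z\sum_{i\ne j}\frac1{(z-l_i)(z-l_j)}.$$
With $\Gamma(z)=\sum_jl_j/(z-l_j)=zG-p$, it follows that
$$Q_b(z)=\frac{(\Gamma+p)(\Gamma+n)}z-b\,\Gamma-\sum_j\frac{l_j}{(z-l_j)^2}.\tag{A.1}$$
Completing the square and using $D(y)=(y-n+p)^2-4py$ gives the first formula. The second follows from $U=2\Gamma+n+p-z$ and $\operatorname{Im}\Gamma=-T\operatorname{Im}z$. ∎

**Proof of Proposition 1.** Take $k$ and $b$ as in Lemma 1(b). On $(l_{k+1},l_k)$, the function $U_b$ is positive near the left end and negative near the right end. This includes $k=p$, since $U_b(0)=n-p$, and $k=0$, since $b>0$. Let $x$ be a zero. Lemma 1(b) with $v_j=1/(x-l_j)$ gives $Q_b(x)\geqslant0$. By (7),
$$0<V(x)\leqslant-D(bx)\leqslant4np.$$
In particular, $e_-<bx<e_+$.

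Now let $B=\{k+1,\dots,k'\}$ be a block and take $b=\beta_B$. The argument at $k$ gives $\beta_Bl_{k+1}<e_+$. The argument at $k'$ gives $\beta_Bl_{k'}>e_-$. ∎

**Proof of Lemma 2.** Write $z=x(1+i\delta)$. The function $\Gamma(x)-\operatorname{Re}\Gamma(z)$ is continuous on $(l_{k+1},l_k)$ and runs from $+\infty$ to $-\infty$. Choose a zero $x$, and write $\Gamma(z)=A-iJ$. Then $\Gamma(x)=A$ and $J=J_\delta(x)$.

The sequence
$$v_j=\frac1{x-l_j}-\operatorname{Re}\frac1{z-l_j}=\frac{\delta^2x^2}{(x-l_j)\,|z-l_j|^2}$$
satisfies the hypotheses of Lemma 1(b). Hence $Q_b(x)\geqslant\operatorname{Re}Q_b(z)$ for $b=\beta_k$. Insert (A.1) and multiply by $x$. The terms containing $b$ cancel, and we obtain
$$\frac{V(x)}4\leqslant\frac{\delta^2(A+p)(A+n)+J^2+\delta J(2A+n+p)}{1+\delta^2}+xT(z)\leqslant\big(\delta(|A|+n)+J\big)^2+\frac J\delta.$$
Separating the cases $l_j\geqslant2x$ and $l_j<2x$, we have $\sum_jl_j^2/|z-l_j|^2\leqslant4p+2J/\delta$. By Cauchy–Schwarz, $\delta|A|\leqslant2\delta p+\sqrt{2\delta pJ}\leqslant3\delta p+J/2$. Thus $V(x)/4\leqslant(4\delta n+2J)^2+J/\delta$. Since $\delta n\leqslant1/\delta$, the lemma follows. ∎

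**Proof of Proposition 2.** By the max–min formula for isotonic regression, $\beta_j$ is locally Lipschitz in $\boldsymbol l$. On the set where the block of $j$ is $B$, it equals $\alpha_B/l_B$, so the two gradients agree almost everywhere on that set. The derivatives (8) are bounded by (9), and $|\log(\beta_jl_j)|$ is bounded by Proposition 1. Hence (3) applies to $g(\log\beta_j)$. Since $\sum_j(\alpha_j-\beta_jl_j)g(\log\beta_j)=0$, summing over $j$ gives (10).

Next let $\bar a_j=\mathbb E[a_j\mid\boldsymbol l]$. We have $\bar a_j=-2\partial_j\log\mathcal I$, where
$$\mathcal I(\boldsymbol l)=\int\exp\Big(-\tfrac12\sum_ja_j(H)l_j\Big)\,dH$$
and $dH$ is Haar measure. The function $\log\mathcal I$ is convex and symmetric. Therefore $\bar a_1\leqslant\dots\leqslant\bar a_p$ (cf. [7, 17]). Also $\partial_j\bar a_j=-\frac12\operatorname{Var}(a_j\mid\boldsymbol l)$. By (6), $\sum_j(\alpha_j-\beta_jl_j)\log\bar a_j\leqslant0$. Combining this with (3) gives
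$$\mathbb E\sum_jl_j(\beta_j-a_j)\log\bar a_j\geqslant\mathbb E\sum_j\frac{l_j\operatorname{Var}(a_j\mid\boldsymbol l)}{\bar a_j}.$$
Subtract this from (10) with $g(u)=u$. With $y_j=l_j\beta_j$, $u_j=l_ja_j$ and $\bar u_j=l_j\bar a_j$, we get
$$\Omega\geqslant\mathbb E\sum_j\Big[(y_j-\bar u_j)\log\frac{y_j}{\bar u_j}+\frac{\operatorname{Var}(u_j\mid\boldsymbol l)}{\bar u_j}\Big]\geqslant\mathbb E\sum_j\frac{(y_j-u_j)^2}{\max(e_+,\bar u_j)}.$$

Each $u_j$ is a Rayleigh quotient of $S^{1/2}\Sigma^{-1}S^{1/2}$, so it lies between the extreme eigenvalues of $W$. By (4),
$$\mathbb P(\bar u_j>10n)\leqslant n^{-1}\,\mathbb E(\lambda_{\max}(W)-9n)_+\leqslant Ce^{-cn}.$$
By Cauchy–Schwarz, these events contribute at most $C$ to $\Xi$. Hence $\Xi\leqslant10n\Omega+C$.

Finally, $\Psi(u_j/y_j)\leqslant(u_j-y_j)^2/(u_jy_j)$. This is at most $C(u_j-y_j)^2/n^2$ when $\lambda_{\min}(W)\geqslant e_-/4$. The complementary event has probability at most $e^{-cn}$. Its contribution is $O(n^{-2})$ by Cauchy–Schwarz, because $\Psi(u_j/y_j)\leqslant\lambda_{\max}(W)/e_-+e_+/\lambda_{\min}(W)$ and $\mathbb E\operatorname{tr}W^{-2}\leqslant C$. Now apply (1). ∎

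## B. Proofs of the results of Section 4

**A moment inequality.** We adapt the argument of [2]. Let $\Sigma=I$, $\eta=\operatorname{Im}z>0$ and $P=(U^2-D)/(4z)$. Put $F=P^{q-1}\bar P^q$. Apply (3) to $F/(z-l_j)$, sum over $j$, and use (7):
$$\mathbb E|P|^{2q}=-\mathbb E\Big[F\sum_j\frac{l_j}{(z-l_j)^2}\Big]-2\,\mathbb E\sum_j\frac{l_j\,\partial_jF}{z-l_j}.$$
Since $\partial_jP=U/(z-l_j)^2$, Hölder's inequality gives
$$\|P\|^2\leqslant\|P\|\,\|T\|+4q\,\|U\|\,\|T\|/\eta,$$
where all norms are in $L^{2q}$. By (7), $T\leqslant|\operatorname{Im}U|/(2\eta)$. Therefore
$$\|U^2-D\|_{2q}\leqslant8\sqrt q\,\frac{|z|}\eta\,\big(\|U\|_{2q}\,\|\operatorname{Im}U\|_{2q}\big)^{1/2}\qquad(\Sigma=I).\tag{B.1}$$

**Proof of Lemma 3.** Put $\eta=\operatorname{Im}z$ and $\nu=n/\eta$, and note that $|z|\leqslant Cn$. Let $\tilde G,\tilde U,\tilde D$ be the analogues of $G,U,D$ for the $\mu_i$ in dimension $N$. By interlacing, the counting functions of the $l_j$ and the $\mu_i$ differ by at most $r$. Hence $|G-\tilde G|\leqslant\pi r/\eta$ and $|U-\tilde U|\leqslant C\nu$. Also $|D-\tilde D|\leqslant Cn\leqslant C\nu|U_0|$, since $|U_0|\geqslant\eta$. Applying (B.1) to $\tilde U$ gives
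$$\|U^2-D\|_{2q}\leqslant C\sqrt q\,\nu\,\big(\|U\|_{2q}+|U_0|+\nu\big).$$

In the stated region, the argument of $-U_0$ lies in $[\pi/8,7\pi/8]$. Since $\operatorname{Im}U<0$, we have $|U+U_0|\geqslant c|U_0|$, and hence $|U+U_0|\geqslant c(|U-U_0|+|U_0|)$. So $y=\|U-U_0\|_{2q}$ satisfies
$$y\,(y+|U_0|)\leqslant C\sqrt q\,\nu\,(y+|U_0|+\nu).$$
This implies $y\leqslant C\sqrt q\,\nu$. ∎

**Proof of Lemma 4.** (a) We may take $\Sigma=I$. By (4), the probability of a depth below $-w_{\sqrt p}=-hp^{1/3}$ is at most $2\exp(-cp^{1/3})$.

For an integer $1\leqslant u\leqslant p^{1/3}+1$, let $z=e_\pm\pm uh+ih$ and $\nu=n/h$. Then $|U_0|$ is comparable to $\nu\sqrt u$, and $|\operatorname{Im}U_0|\leqslant C\nu/\sqrt u$. Put $\Delta=\min(|U-U_0|,|U+U_0|)$. We have
$$\Delta\,|U_0|\leqslant|U^2-D|,\qquad|U|\leqslant|U_0|+\Delta,\qquad|\operatorname{Im}U|\leqslant|\operatorname{Im}U_0|+\Delta.$$
By (B.1), $y=\|\Delta\|_{2q}/\nu$ satisfies $uy^2\leqslant C_q(\sqrt u+y)(u^{-1/2}+y)$. For $u$ larger than a constant depending on $q$, this gives $y\leqslant C_qu^{-1/2}$. Hence $\|\operatorname{Im}U\|_{2q}\leqslant C_q\nu u^{-1/2}$.

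By (7), an eigenvalue within distance $h$ of $\operatorname{Re}z$ forces $|\operatorname{Im}U|\geqslant c\nu$. This has probability at most $C_qu^{-q}$. Sum over $u\geqslant K^{2/3}$ and take $q$ large.

(b) The first condition defining $K_*$ is handled by (a), applied in dimension $N$. For the second, note that $|U-U_0|^{2q}$ is subharmonic. Its value at $z\in\mathscr R_K$ is at most its mean over the disc of radius $\operatorname{Im}z/4$ about $z$. Lemma 3 applies on these discs. Their union has measure at most $Cw_K/\eta_K=CK$ with respect to $dx\,d\eta/\eta^2$. Hence $\mathbb E\Lambda_K^{2q}\leqslant K(Cq)^q$, and
$$\mathbb P(\Lambda_K>t)\leqslant CKe^{-ct^2}.$$
Since $\Lambda_K$ is nondecreasing in $K$, a union bound over dyadic scales with $t=\log K$ completes the proof. ∎

**Proof of Lemma 5.** If $z$ is within $2w_K$ of an edge, then $|U_0(z)|\leqslant C(w_K\sqrt{np})^{1/2}=Cn/\eta_K$. Together with (7), this gives, for $z\in\mathscr R_K$ and $\eta=\operatorname{Im}z$,
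$$|U-U_0|\leqslant\frac{n\log K}\eta,\qquad|U_0|\leqslant\frac{Cn}{\eta_K},\qquad T\leqslant\frac{|U|}{2\eta}\leqslant\frac{Cn\log K}{\eta\,\eta_K}.\tag{B.2}$$

(a) At $z=e_\pm+iw_K$ we have $|U|\leqslant Cn/\eta_K$, so $T\leqslant Cn/(w_K\eta_K)$. All but at most $2r$ of the $l_j$ lie in $[\mu_N,\mu_1]$. Such an $l_j$ is at least $cn$. If its depth is at most $w_K$, it is within $w_K$ of an edge, and it contributes at least $cn/w_K^2$ to $T$ at one of the two points. The number of these $l_j$ is thus at most $Cw_K/\eta_K=CK$.

(b) We may assume that the gap is at most $\eta_K$. Let $x'$ be its endpoint with depth in $[0,w_K]$. Apply Lemma 2 with $\delta=\eta_K/n$. The resulting $x$ is within $\eta_K$ of $x'$, and $\delta x$ is comparable to $\eta_K$. So $T(x+i\delta x)\leqslant CT(x'+i\eta_K)$, and (B.2) gives $J_\delta(x)\leqslant Cn\log K/\eta_K$. Hence
$$\frac{cn^2}{(l_k-l_{k+1})^2}\leqslant V(x)\leqslant\frac{Cn^2\log^2K}{\eta_K^2}.$$
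This proves (b) for small $c_1$. By (a), we may also choose $c_1\leqslant1/4$ so that every interval of length $w_K/8$ on which $d\leqslant w_K$ contains a point at distance at least $s_K$ from all the $l_j$.

(c) Consider the rectangle with vertices $x_1\pm iw_K$ and $x_2\pm iw_K$. By residues, the two quantities to be bounded are the moduli of
$$\frac1{2\pi i}\oint Q_1\,dz\qquad\text{and}\qquad\frac1{4\pi i}\oint(U-U_0)\,dz.$$
By conjugation it suffices to consider the upper half. There $|z|\geqslant cn$.

Where $\eta\geqslant\eta_K$, (7) and (B.2) give $|Q_1|\leqslant Cn\log^2K/(\eta\eta_K)$. Since $w_K/\eta_K=K$, this part contributes at most $Cn\log^3K/\eta_K$ to the first integral and $Cn\log^2K$ to the second.

Now let $z=x+i\eta$ with $x\in\{x_1,x_2\}$ and $\eta<\eta_K$. Put $z_0=x+i\eta_K$. The distance condition gives $|z_0-l_j|\leqslant C\log K\,|z-l_j|$. Consequently,
$$|\Gamma(z)-\Gamma(z_0)|\leqslant C\eta_K\log K\;T(z_0),\qquad T(z)\leqslant C\log^2K\;T(z_0).$$
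By (B.2) at $z_0$, it follows that $|U(z)|+|U_0(z)|\leqslant Cn\log^2K/\eta_K$ and $|Q_1(z)|\leqslant Cn\log^4K/\eta_K^2$. Integrating over a length $\eta_K$ proves (c).

(d) On such an interval, $\sqrt{-D}\geqslant cn/\eta_K$. If it contained no eigenvalue, remove a length $\eta_K$ at each end and apply (c) at scale $4K$. This gives $cn(C_2\log^2K-2)\leqslant Cn\log^2K$, which is false for large $C_2$. The constants so far do not depend on $K_1$, and we take $K_1$ so large that $C_2\log^2K\leqslant K/4$ for $K\geqslant K_1$. ∎

**Proof of Proposition 3.** (a) Suppose first that $\beta_j>1$. Let $k+1$ be the first index of the block of $j$. By Proposition 1, $l_j\leqslant l_{k+1}<e_+$. Put $y=l_{k+1}-e_-$ and define $K'$ by $w_{K'}=2y$. Then $K\leqslant K'\leqslant24p$.

Let $x_2=l_{k+1}+s_{K'}$. By Lemma 5(b), or trivially if $k=0$, it is at distance at least $s_{K'}$ from the spectrum. Choose $x_1\in(e_-+y/4,\,e_-+y/2)$ with the same property. The eigenvalues in $(x_1,x_2)$ have indices $k+1,\dots,k'$ for some $k'$. By (6),
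$$\sum_{i=k+1}^{k'}(\alpha_i-l_i)=Y_{k'}+\sum_{i=k+1}^{k'}(\beta_i-1)l_i\geqslant(\beta_j-1)\sum_{i=k+1}^{k'}l_i.$$
On $[e_-+y/2,\,e_-+3y/4]$ we have $-D\geqslant y\sqrt{np}/2$. So the integral in Lemma 5(c) is at least $cnK'$. After increasing $K_1$, that lemma gives $\sum_{i=k+1}^{k'}l_i\geqslant cnK'$, and then
$$\beta_j-1\leqslant\frac{C\log^4K'}{K'\eta_{K'}}=\frac{C\log^4K'}{w_{K'}}\leqslant\frac{C\log^4K}{w_K}.$$
The last step holds because $K^{-2/3}\log^4K$ decreases for $K\geqslant e^6$.

If $\beta_j<1$, let $k$ be the last index of the block. Proposition 1 gives $l_k>e_-$. Put $y=e_+-l_k$, and use the window from $l_k-s_{K'}$ to a point of $(e_+-y/2,\,e_+-y/4)$. By (6), the sum of $\alpha_i-l_i$ over this window is at most $(\beta_j-1)\sum l_i$. The same estimates now bound $1-\beta_j$. These bounds are at most $C/h\leqslant1/2$, so they also hold for $|\log\beta_j|$.

(b) Put $K=K_*$ and $\delta=\eta_K/n$. Consider a break adjacent to $B$, and let $x$ be the point given by Lemma 2. One end of the gap has depth less than $w_K$. By Lemma 5(d), the gap contains no point of depth greater than $2w_K$.

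If $d(x)\geqslant0$, then (B.2) at scale $3K$ gives $J_\delta(x)\leqslant Cn\log K/\eta_K$. The same bound holds at $e_\pm$.

Suppose that $d(x)<0$. We have
$$J_\delta(x)=\sum_jf(l_j/x),\qquad f(u)=\frac{\delta u}{(1-u)^2+\delta^2}.$$
Up to absolute constants, $f(u)$ equals $\delta/(u+u^{-1}-2+\delta^2)$. This decreases with $|\log u|$ and is at most $1/\delta$. So the eigenvalues in $[e_-,e_+]$ contribute at most a constant times the value of $J_\delta$ at the nearer edge. By Lemma 5(a), the others contribute at most $CK/\delta$.

In both cases $V(x)\leqslant CK^2n^2/\eta_K^2$. By (9), $\omega_B\leqslant CK^2n/\eta_K^2=CK^{8/3}p^{1/3}$. ∎

## C. Proofs of the theorems

**Proof of Theorem 1.** *Upper bound.* Let $\tau=2\tau_{K_1}$, so that $\tau\leqslant C/h$. Take $g(u)=\max(-\tau,\min(u,\tau))$. On $\mathcal G$, group the eigenvalues by dyadic depth. Lemma 5(a) and Proposition 3(a) give
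$$\sum_jg(\log\beta_j)^2\leqslant CK_*\tau^2+C\sum_{K\in\{K_*,2K_*,4K_*,\dots\}}K\tau_K^2\leqslant\frac{CK_*}{h^2}.$$
Off $\mathcal G$ the sum is at most $p\tau^2$. By Lemma 4, its expectation is at most $C/h^2$. Hence (10) and Cauchy–Schwarz yield
$$\mathbb E\sum_{B:\,|\log\beta_B|<\tau}\omega_B\leqslant\frac{C\,\Xi^{1/2}}h.$$

On $\mathcal G$, the other blocks consist of eigenvalues of depth less than $w_{K_*}$, by Proposition 3(a). There are at most $CK_*$ such blocks, so their $\omega_B$ sum to at most $CK_*^4p^{1/3}$ by Proposition 3(b). Off $\mathcal G$ the sum is at most $Cp^2$. Therefore
$$\Omega\leqslant C\,\Xi^{1/2}/h+Cp^{1/3}.$$
Since $n/h=(np^{1/3})^{1/2}$, Proposition 2 gives $\Xi\leqslant C(np^{1/3}\,\Xi)^{1/2}+Cnp^{1/3}$. As $\Xi$ is finite,
$$\Xi\leqslant Cnp^{1/3}.\tag{C.1}$$
The last assertion of Proposition 2 completes the upper bound.

*Lower bound.* Since $\Sigma\geqslant I$, we have $l_p\geqslant\lambda_{\min}(W)$. By Lemma 5(d), $l_p\leqslant e_-+2w_{K_*}$ on $\mathcal G$. So Lemma 4 provides a constant $A$ with $\mathbb P(|l_p-e_-|<Ah)\geqslant1/2$.

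Let $\zeta=\alpha_p-a_pl_p$. By (3) with $f=1$, $\mathbb E\zeta=0$. Next apply (3) with $f$ equal to $(l_p-e_-)/(Ah)$ truncated to $[-1,1]$. This gives $\mathbb E|\zeta|\geqslant|\mathbb E\zeta f|\geqslant cn/h$, and hence $\mathbb E\zeta_+\geqslant cn/h$.

By (6), $\beta_pl_p\geqslant\alpha_p$, so $l_p(\beta_p-a_p)\geqslant\zeta$. Since $\Psi(s)\geqslant(1-s)^2/2$ for $s\leqslant1$, Proposition 1 gives $\Psi(a_p/\beta_p)\geqslant\zeta_+^2/(2e_+^2)$. By (1) and Jensen's inequality, $\mathcal E\geqslant c/h^2=cp^{1/3}/n$. ∎

**Proof of Theorem 2.** *Reduction to a variance.* Let $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda>1$, and put the uniform prior on its orthogonal conjugates. The posterior mean of $\Sigma^{-1}$ is $H\operatorname{diag}(\bar a_j)H^t$. So the Bayes estimator is $H\operatorname{diag}(1/\bar a_j)H^t$ (see also [20]). Its risk and the oracle risk are both constant on the orbit. By (1), the maximal excess risk of any estimator is therefore at least
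$$\mathbb E\,\Psi(a_1/\bar a_1)=\mathbb E(\log\bar a_1-\log a_1)\geqslant\tfrac12\,\mathbb E\operatorname{Var}(a_1\mid\boldsymbol l),$$
where we used $a_1\leqslant1$.

Let $v$ be the first row of $H$ and $\theta=1-1/\lambda$. Then $a_1=1-\theta v_1^2$. Given $\boldsymbol l$, the density of $v$ on the sphere is proportional to $\exp(\frac\theta2\sum_jl_jv_j^2)$. Condition also on $v_3,\dots,v_p$, and write $(v_1,v_2)=R(\cos\phi,\sin\phi)$. The density of $\phi$ is proportional to $\exp(\kappa\cos^2\phi)$, with $\kappa=\theta R^2(l_1-l_2)/2$. Under this density, $\operatorname{Var}(\cos^2\phi)$ is positive and continuous in $\kappa\geqslant0$. By Laplace's method it is asymptotic to $1/(2\kappa^2)$. It is thus at least $c/(1+\kappa)^2$, and
$$\mathbb E\operatorname{Var}(a_1\mid\boldsymbol l)\geqslant c\,\mathbb E\Big(\frac1{\theta v_1^2}+l_1-l_2\Big)^{-2}.\tag{C.2}$$
It remains to choose $\lambda$ so that the expression in parentheses is at most $Ch$ with probability at least $c$.

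*Choice of the spike.* Let $\mu_1>\dots>\mu_N$, with $N=p-1$, be the eigenvalues of $S$ with its first row and column removed. Expand the first column of the data matrix in the left singular vectors of the other columns. The Schur complement formula shows that $l_1$ is the unique solution in $(\mu_1,\infty)$ of
$$\frac\chi x+\sum_{i=1}^N\frac{g_i^2}{x-\mu_i}=\frac1\lambda,\qquad\text{and that}\qquad\frac1{v_1^2}=1+\lambda\sum_{i=1}^N\frac{\mu_ig_i^2}{(l_1-\mu_i)^2}.\tag{C.3}$$
Here $g_i\sim\mathcal N(0,1)$, $\chi\sim\chi^2_{n-N}$ and $(\mu_i)$ are independent, and their law does not involve $\lambda$.

Apply Section 4 to the $\mu_i$, with rank zero and dimension $N$. Put $e=(\sqrt n+\sqrt N)^2$ and $z_0=e+ih$. All $O_P$ bounds below are uniform under (5). Lemmas 4 and 5(d) give $\mu_1-e=O_P(h)$ and $\mu_2-e=O_P(h)$. Lemma 3 gives $\tilde U(z_0)=O_P(n/h)$. Since $h^2\leqslant n$, it follows that
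$$\sum_i\frac1{z_0-\mu_i}=\frac{\sqrt N}{\sqrt n+\sqrt N}+O_P(1/h),\qquad\sum_i\frac1{|z_0-\mu_i|^2}=O_P(h^{-2}).$$
The second estimate is the imaginary part of the first, divided by $h$.

Let $x_0=\mu_1+h$. Then $|z_0-x_0|=O_P(h)$ and $\max_i|z_0-\mu_i|/(x_0-\mu_i)=O_P(1)$. So both estimates remain true with $x_0$ in place of $z_0$. Also $\chi/x_0=(n-N)/e+O_P(1/h)$. Put $s=\sqrt n/(\sqrt n+\sqrt N)$. By Chebyshev's and Markov's inequalities given the $\mu_i$, there is a constant $A$ such that, with probability at least $1/2$,
$$\Big|\frac\chi{x_0}+\sum_{i\geqslant2}\frac{g_i^2}{x_0-\mu_i}-s\Big|\leqslant\frac Ah,\qquad\sum_{i\geqslant2}\frac{g_i^2}{(x_0-\mu_i)^2}\leqslant\frac A{h^2},\qquad\mu_1-\mu_2\leqslant Ah,\qquad\mu_1\leqslant5n.$$
This event is independent of $g_1$. Its intersection with $\{3A\leqslant g_1^2\leqslant4A\}$ therefore has probability at least $c$.

Define $\lambda$ by $1/\lambda=s+2A/h$. For large $p$ we have $\theta\geqslant c\sqrt{p/n}$ and $1<\lambda\leqslant2$. On the intersection, the left side of the first equation in (C.3) is at least $1/\lambda$ at $\mu_1+h$ and at most $1/\lambda$ at $\mu_1+4h$. Thus $h\leqslant l_1-\mu_1\leqslant4h$. Since $l_2\geqslant\mu_2$, we get $l_1-l_2\leqslant(A+4)h$. The second equation gives $v_1^{-2}\leqslant Cn/h^2=Cp^{1/3}$, whence $1/(\theta v_1^2)\leqslant Ch$. By (C.2), $\mathbb E\operatorname{Var}(a_1\mid\boldsymbol l)\geqslant c/h^2=cp^{1/3}/n$. ∎

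**Proof of Theorem 3.** Let $K$ and $K'$ range over the powers of two for which $w_K,w_{K'}\leqslant2\sqrt{np}$. Define
$$Z_K=\{j:\ w_K\leqslant d(l_j)<w_{2K}\},\qquad Z_*=\{j:\ d(l_j)<w_{2K_*}\}.$$
On $\mathcal G\cap\{K_*\leqslant K\}$, let $N_K$ be the number of blocks contained in $Z_K$. Otherwise put $N_K=0$. Each $Z_K$ consists of at most two intervals of indices. So on $\mathcal G$ the total number of blocks is at most $CK_*+\sum_K(N_K+4)$. There are $O(\log p)$ values of $K$. By Lemma 4, it suffices to prove $\mathbb EN_K^2\leqslant C\log^{12}p$ for $K\geqslant K_1$.

*A lower bound for the derivative terms.* Let $B$ be counted by $N_K$. By Lemma 5(d), there is an eigenvalue within $C_2\eta_K\log^2K$ above the largest eigenvalue of $B$. By (8) and Proposition 1, $\omega_B\geqslant cn/(|B|\,\eta_K^2\log^4K)$. Since $|Z_K|\leqslant CK$, Cauchy–Schwarz gives
$$\sum_{B\text{ counted by }N_K}\omega_B\geqslant\frac{cn\,N_K^2}{w_K\eta_K\log^4p}.\tag{C.4}$$
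By Proposition 3(a), these blocks satisfy $|\log\beta_B|\leqslant\tau_K$. Apply (10) with $g$ equal to truncation at $\pm2\tau_K$. The expectation of the left side of (C.4) is then at most
$$\mathbb E\sum_jl_j|\beta_j-a_j|\min(2\tau_K,|\log\beta_j|).\tag{C.5}$$

*A bound for the overlaps.* Apply (3) to $1/(z-l_j)$, with $z=e_\pm+iw_{K'}$. By (7) and Lemma 3,
$$\Big|\mathbb E\sum_j\frac{l_j(a_j-1)}{z-l_j}\Big|\leqslant\mathbb E\Big[\frac{|U^2-D|}{4|z|}+T\Big]\leqslant\frac{Cn}{w_{K'}\eta_{K'}}.$$
Since $a_j\leqslant1$, the imaginary parts of the summands have the same sign. Hence
$$\mathbb E\sum_{j\in Z_{K'}}l_j(1-a_j)\leqslant\frac{Cn}{\eta_{K'}}.$$

*Conclusion.* On $\mathcal G\cap\{K_*\leqslant K'\}$, Lemma 5(a) and Proposition 3(a) give $\sum_{j\in Z_{K'}}l_j|\beta_j-1|\leqslant Cn\log^4p/\eta_{K'}$. So the zones with $K'\geqslant K_*$ contribute to (C.5) at most
$$Cn\log^8p\sum_{K'}\frac1{\eta_{K'}\max(w_K,w_{K'})}\leqslant\frac{Cn\log^8p}{w_K\eta_K}.$$
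By Cauchy–Schwarz, Lemma 4 and (C.1), the indices in $Z_*$ and the event $\mathcal G^c$ contribute at most $C\tau_K\Xi^{1/2}\leqslant C\tau_Kn/\eta_K$. This obeys the same bound. Comparison with (C.4) yields $\mathbb EN_K^2\leqslant C\log^{12}p$. ∎
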